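# A Sharp Threshold for Stackelberg Network Interdiction against a Boundedly Rational Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Mai, Bose, Sinha and Nguyen, in which a defender covers critical nodes of an acyclic network and a logit adversary picks a path. Their guarantee loses an amount proportional to a parameter $\beta_1$, which measures the weight of paths through several critical nodes. We determine when a loss is necessary and how large it must be. Suppose that $\beta_1\le\beta<1$ and that path rewards lie in an interval of length $D$. Let $\lambda$ be the adversary's noise in units of defender reward, and put $\lambda_c=\beta D/(1+\beta)$. For $\lambda\ge\lambda_c$, the defender's problem has a unique stationary point and can be solved to any precision in polynomial time. For every $\lambda<\lambda_c$, it is NP-hard. Unless P = NP, the least additive error achievable in polynomial time is then $\Theta(\lambda_c(1-\lambda/\lambda_c)^3)$, uniformly for $\beta$ bounded away from 1. The algorithms allow general-sum payoffs and paths of any length. The hard instances are zero-sum and have at most two critical nodes on each path.

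## 1 Introduction

In network interdiction, a defender spreads limited resources over a graph to obstruct an adversary who travels through it. Mai et al. [2023] introduced a version in which the adversary follows a logit model with noise parameter $\mu$. They proved NP-hardness for $\mu=0$, using nonlinear utilities. For $\mu>0$ and linear payoffs, they solved a restricted problem that ignores paths through several critical nodes. Its solution loses $O(\beta_1\kappa)$ in the original game, where $\beta_1$ is the relative weight of the ignored paths and $\kappa$ is the sum of the largest absolute node rewards.

This bound is positive as soon as one path meets two critical nodes, and hardness at $\mu=0$ does not show that any loss is needed. We therefore ask: *how much overlap between critical nodes can the defender tolerate before exact optimization becomes hard, and what does further overlap cost?* Both answers are governed by

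$$\lambda_c=\frac{\beta D}{1+\beta}.$$

In a zero-sum game $\lambda=\mu$, so $\lambda_c$ is a critical level of the adversary's noise.

First, we show that no loss is needed when $\lambda\ge\lambda_c$. The unrestricted problem then reduces to concave maximization, through a change of variables that depends on the objective value being tested.

Second, we show that the threshold is exact. For every $\lambda<\lambda_c$, some error of order $\lambda_c(1-\lambda/\lambda_c)^3$ is NP-hard to achieve.

Third, we give an algorithm that matches this cubic lower bound. Near the threshold, every stationary point matches it as well. The exponent has a simple explanation: at relative distance $\theta$ below the threshold, concavity fails by $O(\theta)$, and only on an interval of width $O(\theta)$ in each coordinate.

**Notation:** We write $[m]=\{1,\dots,m\}$ and $a^+=\max\{a,0\}$. The all-one vector is $\mathbf e$.

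## 2 Related Work

**Logit adversaries in security games.** Yang et al. [2012] solve games with a single attacked target by combining binary search on a fractional objective [Dinkelbach, 1967] with an exponential substitution. Mai et al. [2023] carry this method over to their restricted problem, and we start from the same two tools. Their conference version [Mai et al., 2024] adds a method based on path sampling and mixed-integer programming. Milec et al. [2021] prove NP-hardness against logit opponents in extensive-form games. We know of no earlier tractability threshold, or matching approximation bounds, for the network model with $\mu>0$.

**Pricing under logit models.** Logit profit functions need not be concave [Hanson and Martin, 1996], although some become concave in market shares [Li and Huh, 2011]. On networks they can have many local optima [Gilbert et al., 2015].

**Non-convex optimization.** Restoring concavity with a separable penalty is the idea of the αBB method and its piecewise refinement [Meyer and Floudas, 2005]. Encoding graph partitioning as a continuous quadratic program is also standard [Hager and Krylyuk, 1999]. We show that, for this game, the two techniques meet at the same threshold and with the same exponent.

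## 3 Problem Formulation

The network is acyclic, with origin $s_o$, destination $s_d$ and a nonempty set $\mathcal L$ of critical nodes. Let $\Omega$ be the set of $s_o$–$s_d$ paths. Every node lies on such a path. The critical nodes are partitioned into kinds $\mathcal L_k$, and the defender chooses a coverage vector from the nonempty set

$$\mathcal X=\Big\{\mathbf x\in[L^x,U^x]^{\mathcal L}:\ \sum_{s\in\mathcal L_k}x_s\le M_k\ \text{ for all }k\Big\}.$$

At $s\in\mathcal L$, the adversary's utility is $v_s=w^f_sx_s+t^f_s$ and the defender's reward is $r_s=w^l_sx_s+t^l_s$, where $w^f_s<0<w^l_s$. At other nodes both are constants. Let $U_\tau$ and $R_\tau$ be their sums along a path $\tau$. The defender solves

$$\max_{\mathbf x\in\mathcal X}\ F(\mathbf x)=\frac{1}{Z(\mathbf x)}\sum_{\tau\in\Omega}R_\tau e^{U_\tau/\mu},\qquad Z(\mathbf x)=\sum_{\tau\in\Omega}e^{U_\tau/\mu}.\tag{OPT}$$

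The optimal value is $F^*$, and the *error* of $\mathbf x$ is $F^*-F(\mathbf x)$. A point $\bar{\mathbf x}\in\mathcal X$ is *stationary* if $\nabla F(\bar{\mathbf x})\cdot(\mathbf x-\bar{\mathbf x})\le0$ for all $\mathbf x\in\mathcal X$. Binary search on the objective value uses

$$g(\mathbf x,\delta)=\sum_{\tau\in\Omega}(R_\tau-\delta)e^{U_\tau/\mu}=Z(\mathbf x)\big(F(\mathbf x)-\delta\big).$$

All data are rational. The *size* of an instance is its bit length plus $\max|v_s|/\mu$, where the second term accounts for the digits needed to write path weights.

**Parameters of an instance.** Let $\Delta(s)$ be the set of paths whose only critical node is $s$. Let $\Delta^+(s)$ be the set of other paths through $s$. The overlap parameter of Mai et al. is

$$\beta_1=\max_{\mathbf x\in\mathcal X}\max_{s\in\mathcal L}\frac{\sum_{\tau\in\Delta^+(s)}e^{U_\tau/\mu}}{\sum_{\tau\in\Delta(s)}e^{U_\tau/\mu}}.$$

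The ratio is independent of $x_s$ and nonincreasing in the other coordinates. Its maximum is therefore attained at $L^x\mathbf e$, and dynamic programming computes it. Dynamic programming also computes the extremes $R_{\min},R_{\max}$ of $R_\tau$ over all paths and all $\mathbf x\in[L^x,U^x]^{\mathcal L}$.

The noise at node $s$, in units of defender reward, is $\lambda_s=\mu w^l_s/|w^f_s|$. For rational $0<\beta<1$ and $D,\lambda>0$, let $\mathcal I(\beta,D,\lambda)$ be the class of instances satisfying

$$\beta_1\le\beta,\qquad R_{\max}-R_{\min}\le D,\qquad \lambda\le\lambda_s\le\lambda+\frac{(1-\beta)D}{80\beta}\quad(s\in\mathcal L).\tag{1}$$

Since $D$ is only an upper bound, every instance with $\beta_1<1$ belongs to such a class. The last condition holds automatically when all $\lambda_s$ equal $\lambda$, as in zero-sum games. Throughout, we write

$$q=\frac{\beta}{1+\beta}<\frac12,\qquad \lambda_c=qD,\qquad \theta=\Big(1-\frac{\lambda}{\lambda_c}\Big)^+.$$

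We begin with the lower bound.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all fixed $\beta,D,\lambda$ with $\lambda<\lambda_c$.*

1. *On $\mathcal I(\beta,D,\lambda)$, it is NP-hard to achieve error at most $c(1-\beta)\beta D\theta^3$.*
2. *With only three kinds of nodes, it is NP-hard to achieve a certain inverse-polynomial error.*

*Both statements hold for zero-sum games with at most two critical nodes per path and zero payoffs outside $\mathcal L$.*

*Proof.* We reduce from the following problem. We are given a cubic graph on $[m]$ and a partition of $[m]$ into blocks of even size. Let $\mathrm{cut}^*$ be the least number of edges cut by a vector $\sigma\in\{\pm1\}^m$ that sums to zero on each block.

With one block, this is minimum bisection of cubic graphs, which is NP-hard [Bui et al., 1987]. With blocks of size two, it is NP-hard to estimate $\mathrm{cut}^*/m$ within some absolute constant. To see this, take the bipartite double cover of a cubic graph $(V,E)$, with the two copies of each vertex as a block. Then $\mathrm{cut}^*=2(|E|-\mathrm{maxcut})$, and estimating $\mathrm{maxcut}/|V|$ within some absolute constant is NP-hard [Alimonti and Kann, 2000].

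In the rest of the proof, $O(\cdot)$ hides absolute constants.

*Game instance construction.* For a rational $0<\eta\le\theta/36$ to be chosen later, set

$$b=\beta e^{-\eta},\qquad d=(1-2\eta)D,\qquad \rho=\Big(2-\frac{4\theta}3\Big)\lambda_c,\qquad b_0=\frac{2\rho}{d-\rho}-b.$$

We have $2\eta\le4q\theta/3$ if $q\ge1/4$, and $2\eta\le(1-2q)/2$ otherwise. Hence

$$d-\rho=D\big(1-2q+4q\theta/3-2\eta\big)\ge(1-2q)D/2\ge(1-\beta)D/4.\tag{2}$$

Also $b_0>0$, because $\rho>2\lambda_c/3\ge bd/(2+b)$.

Let $\mathbf L$ be the Laplacian of the graph, whose eigenvalues lie in $[0,6]$. The matrix $\mathbf C=\mathbf I-\frac{\theta}{18}\mathbf L$ is doubly stochastic and positive semidefinite.

The critical nodes are $i$ and $i'$ for $i\in[m]$, and one further node $o$. Include the arcs $s_o\to i$, $i'\to s_d$ and $s_o\to o$. A *bundle* is a set of parallel two-arc routes through new nodes with zero payoffs. For an integer $N$, add bundles

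- of size $N$ from each $i$ to $s_d$, and from $s_o$ to each $i'$;
- of size $Ne^{-d/\lambda}bC_{ij}$ from $i$ to $j'$;
- of size $Ne^{-d/\lambda}mb_0$ from $o$ to $s_d$.

We allow real sizes for now and round them at the end.

Coverage lies in $[0,1]$. Each block gives one kind of unprimed nodes and one kind of primed nodes, each with half as many resources as nodes. The node $o$ forms a kind with no resources. Write $\sigma_i=1-2x_i$ and $\sigma'_i=1-2x_{i'}$. The budgets then say that $\sigma$ and $\sigma'$ have nonnegative sums on each block. Set $\mu=\lambda$, $v_s=-r_s$, and

$$r_i=-d-\lambda\eta\sigma_i,\qquad r_{i'}=-d-\lambda\eta\sigma'_i,\qquad r_o=-2d+2\lambda\eta x_o.$$

Divide all path weights by $Ne^{d/\lambda}$. The paths with critical sets $\{i\}$, $\{j'\}$, $\{i,j'\}$ and $\{o\}$ then have total weights

$$e^{\eta\sigma_i},\qquad e^{\eta\sigma'_j},\qquad bC_{ij}e^{\eta(\sigma_i+\sigma'_j)},\qquad mb_0.$$

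Thus $\beta_1=be^\eta=\beta$ and all $\lambda_s=\lambda$. The reward range is at most $d+4\lambda\eta\le D$, so (1) holds.

*Problem reduction.* Take $\delta=-d-\rho$. Apply the expansion

$$e^u(a-\lambda u)=a+(a-\lambda)u+\tfrac12(a-2\lambda)u^2+O\big((|a|+\lambda)|u|^3\big)$$

with $a=\rho$ for the sets $\{i\},\{j'\}$ and with $a=\rho-d$ for the others. The constant terms cancel by the choice of $b_0$. We obtain $g(\mathbf x,\delta)=G+O(m\beta D\eta^3)$, where

$$G=-\eta J_1\sum_i(\sigma_i+\sigma'_i)+\eta^2Q,\qquad Q=\frac{J_0-J}{2}\big(\|\sigma\|^2+\|\sigma'\|^2\big)-J\sigma^\top\mathbf C\sigma'.\tag{3}$$

The coefficients satisfy

$$\begin{aligned}
J_0&=\rho-2\lambda=\tfrac23\theta\lambda_c\in[\theta\beta D/3,\ \beta D],\\
J&=b(d-J_0)\in[\beta D/2,\ \beta D],\\
J_1&=bd-(1+b)(\rho-\lambda)\ge\beta D(1-3\eta)-\beta D(1-\theta/3)\ge\theta\beta D/4.
\end{aligned}$$

Each partial derivative of $Q$ has absolute value at most $2\beta D$. So $G$ decreases in every coordinate, and all budgets are tight at its maximum. We may therefore assume that $\sigma$ and $\sigma'$ lie in the polytope $\Pi$ of vectors in $[-1,1]^m$ with zero block sums. There $G=\eta^2Q$.

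Since $(\sigma+\sigma')^\top\mathbf C(\sigma+\sigma')\ge0$, we have

$$Q\le\tfrac12\big(Q_0(\sigma)+Q_0(\sigma')\big),\qquad Q_0(\sigma)=J_0\|\sigma\|^2-\frac{\theta J}{18}\sigma^\top\mathbf L\sigma,$$

with equality when $\sigma'=-\sigma$. The function $Q_0$ is convex because $J_0\ge\theta J/3$, so it is maximized at a vertex of $\Pi$. A vertex has at most one coordinate per block outside $\{\pm1\}$. Even block sizes rule out that coordinate too. Hence

$$\max G=\eta^2\Big(J_0m-\frac{2\theta J}{9}\,\mathrm{cut}^*\Big).$$

Uniformly on $\mathcal X$, we have $Z=(1+O(\eta))mZ_0$, where $Z_0=2+b+b_0=2d/(d-\rho)$. By (2), $Z_0\le8/(1-\beta)$. It follows that

$$Z_0(F^*-\delta)=\eta^2\Big(J_0-\frac{2\theta J}{9}\cdot\frac{\mathrm{cut}^*}{m}\Big)+O(\beta D\eta^3).\tag{4}$$

Now lower the bundle sizes to integers, with relative change at most $(1-\beta)\beta\eta^3$. For fixed $\beta,D,\lambda$, it suffices to take $N$ polynomial in $1/\eta$. This preserves (1) and changes $F$ by $O((1-\beta)\beta D\eta^3)$, so (4) still holds.

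By (4), evaluating a strategy of error at most $\varepsilon$ determines $\mathrm{cut}^*/m$ within

$$O\Big(\frac{\eta}{\theta}+\frac{\varepsilon}{(1-\beta)\beta D\theta\eta^2}\Big).$$

For statement 1, use blocks of size two and $\eta=c_1\theta$, with $c_1$ and then $c$ small enough. For statement 2, use one block, $\eta=c_1\theta/m$ and $\varepsilon=c(1-\beta)\beta D\theta^3/m^3$. This determines $\mathrm{cut}^*$ exactly. ∎

The same construction shows that the upper bound on $\lambda_s$ in (1) cannot be dropped. Proofs omitted from the main text are in the appendix.

**Proposition 1.** *Fix any $\beta\in(0,1)$ and $D,\lambda>0$. If the last condition of (1) is replaced by $\lambda_s\in\{\lambda,4\lambda/q^2\}$, then some positive constant error is NP-hard to achieve.*

At $\lambda=\lambda_c$ we have $4\lambda/q^2\le8D/\beta$. The permitted spread in (1) therefore has the right order when $\beta$ is bounded away from 1.

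## 4 Concavity of the Binary Search Subproblem

If $\lambda>\lambda_c$, we enlarge $D$ to $\lambda/q$, which preserves (1). From now on we may thus assume $\lambda=(1-\theta)\lambda_c$, or equivalently

$$\beta(D-\lambda)-\lambda=\theta\beta D.\tag{5}$$

### 4.1 Change of Variables

Let $\omega_\tau$ be the value of $e^{U_\tau/\mu}$ at $L^x\mathbf e$. Define

$$y_s=\exp\big(w^f_s(x_s-L^x)/\mu\big)\in(0,1],\qquad y^\tau=\prod_{s\in\tau\cap\mathcal L}y_s,\qquad c_s=\sum_{\tau\in\Delta(s)}\omega_\tau>0.$$

Path $\tau$ has weight $\omega_\tau y^\tau$, and $r_s$ equals a constant minus $\lambda_s\ln y_s$. Moreover,

$$\sum_{\tau\in\Delta^+(s)}\omega_\tau\le\beta c_s,\qquad \sum_sc_sy_s\le Z.\tag{6}$$

Fix $\delta\in[R_{\max}-D,R_{\max}]$ and put

$$P=R_{\max}-\delta-2\lambda,\qquad \alpha=\begin{cases}1&\text{if }P\ge0,\\ 1/2&\text{if }P<0,\end{cases}\qquad z_s=y_s^\alpha.$$

The choice $\alpha=1$ is the usual substitution. The square root handles values of $\delta$ close to the largest reward. In both cases $x_s$ is a convex decreasing function of $z_s$, so the image $\mathcal Z$ of $\mathcal X$ is convex.

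Differentiate along a direction $\xi$ in the $z$ variables, and write $h_s=\xi_s/(\alpha z_s)$. Then $(\ln y_s)'=h_s$ and $(\ln y_s)''=-\alpha h_s^2$. For a path $\tau$, set

$$T=R_\tau-\delta-2\lambda\in[P-D,P],\qquad \nu_s=\lambda_s-\lambda\ge0,\qquad S=\sum_sh_s.$$

Here and in the next display, sums run over the critical nodes of $\tau$. The product rule gives $g''=\sum_\tau\omega_\tau y^\tau\Psi_\tau$, where

$$\begin{aligned}
\Psi_\tau&=TS^2-2S\sum_s\nu_sh_s-\alpha\sum_s(T+\lambda-\nu_s)h_s^2\\
&=\sum_{s\ne s'}(T-\nu_s-\nu_{s'})h_sh_{s'}-\sum_s\big[\alpha\lambda-(1-\alpha)T+(2-\alpha)\nu_s\big]h_s^2.
\end{aligned}\tag{7}$$

The sum over $s\ne s'$ is over ordered pairs.

### 4.2 Bounding the Curvature

Define

$$\ell=\frac{100\,\theta}{1-\beta},\qquad z_0=1-\ell,\qquad \gamma=\frac{(1-\beta)\beta D}{25},$$

$$\psi_+(z)=\frac{2\gamma}{3}\big((z-z_0)^+\big)^3,\qquad \psi(z)=\psi_+(z)-\frac{\gamma}{6}\big((z_0-z)^+\big)^3.$$

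**Theorem 2.** *If $\ell\le1/20$, then $g(\cdot,\delta)-\sum_sc_s\psi(z_s)$ is concave on $\mathcal Z$.*

The proof rests on two lemmas. The first uses the Markov property of logit paths to control the number of critical nodes on a path.

Let $n$ be the number of critical nodes of $\tau$ minus one. Let $\Pr_s$ and $\mathbb E_s$ refer to drawing $\tau\in\Delta^+(s)$ with probability proportional to $\omega_\tau$. If $\Delta^+(s)$ is empty, take $n=1$ by convention.

**Lemma 1.** *For every $s\in\mathcal L$ and $p\in[0,1]$,*

$$\Pr\nolimits_s(n=1)\ge\tfrac38,\qquad \mathbb E_sn\le(1+\beta)(1+\beta/4),\qquad \mathbb E_sn^2\le10,$$

$$\mathbb E_s\max\{1-p,\,np\}\le1+3\big(p-(1-2q)\big)^+.$$

The second lemma bounds the contribution of one path. Put $A_n=\max\{D-P,nP\}$ and $B=\alpha(A_1-\lambda)$. For both values of $\alpha$, we have $\alpha A_1\ge D/2$ and $A_1\ge2\lambda$. Thus $B\ge D/4$.

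**Lemma 2.** *If $\tau$ has $n+1\ge2$ critical nodes, then*

$$y^\tau\Psi_\tau\le\sum_{s\in\tau\cap\mathcal L}y_sh_s^2\big[\alpha(A_n-\lambda)+\nu_s+4n^2\nu_s^2/D\big].\tag{8}$$

*If $n=1$, then also*

$$y^\tau\Psi_\tau\le\sum_{s\in\tau\cap\mathcal L}y_sh_s^2\big[By_s+2\nu_s+4\nu_s^2/D\big].\tag{9}$$

*Completing the proof of Theorem 2.* Paths without critical nodes contribute nothing to $g''$. By (7), the paths of $\Delta(s)$ contribute at most $c_sy_sh_s^2[(1-\alpha)P-\alpha\lambda-\nu_s]$.

Let $\zeta=(1-\beta)/2$. For paths with $n=1$, combine (8) and (9) with weights $1-\zeta$ and $\zeta$. For paths with $n\ge2$, use (8). The brackets in (8) and (9) are nonnegative, so (6) gives

$$g''\le\sum_sc_sy_sh_s^2\,(\Gamma^1_s+\Gamma^2_s+\Gamma^3_s),$$

where

$$\begin{aligned}
\Gamma^1_s&=(1-\alpha)P-\alpha\lambda+\alpha\beta(\mathbb E_sA_n-\lambda),\\
\Gamma^2_s&=\nu_s\big[-1+\beta(1+\zeta)+4\beta\nu_s\mathbb E_sn^2/D\big],\\
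\Gamma^3_s&=-\beta\zeta B(1-y_s)\Pr\nolimits_s(n=1).
\end{aligned}$$

We bound these terms in turn.

- If $\alpha=1/2$, then $A_n=D-P$ and $P<0$. By (5), $\Gamma^1_s=\frac12[(1-\beta)P+\theta\beta D]\le4\theta\beta D$.
- If $\alpha=1$, then $0\le P/D\le1-2\lambda/D\le1-2q+\theta$. Lemma 1 gives $\mathbb E_sA_n\le(1+3\theta)D$. By (5), again $\Gamma^1_s\le4\theta\beta D$.
- By (1) and Lemma 1, the last term inside $\Gamma^2_s$ is at most $\zeta$. Since $-1+\beta(1+\zeta)\le-\zeta$, we get $\Gamma^2_s\le0$.
- Since $B\ge D/4$ and $y_s\le z_s$, we get $\Gamma^3_s\le-\frac3{64}(1-\beta)\beta D(1-y_s)\le-\gamma(1-z_s)$.

As $4\theta\beta D=\gamma\ell$, the three terms sum to at most $\gamma(z_s-z_0)$.

Finally, $y_sh_s^2$ equals $\xi_s^2/z_s$ when $\alpha=1$, and $4\xi_s^2$ when $\alpha=1/2$. It is always at least $\xi_s^2$, and it is at most $4\xi_s^2$ when $z_s\ge z_0$. Therefore

$$g''\le\sum_sc_s\gamma\big[4(z_s-z_0)^+-(z_0-z_s)^+\big]\xi_s^2=\sum_sc_s\psi''(z_s)\xi_s^2.\qquad∎$$

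## 5 Guaranteed Exact and Approximate Solutions

### 5.1 Main Results

The following statements concern instances in $\mathcal I(\beta,D,\lambda)$. Polynomial time means polynomial in the instance size, the bit length of the three parameters, and $\log(1/\varepsilon)$.

**Theorem 3.** *If $\lambda\ge\lambda_c$, then (OPT) has exactly one stationary point, which is its global maximum. A strategy of error at most $\varepsilon$ can be computed in polynomial time.*

**Theorem 4.** *If $\lambda<\lambda_c$, a strategy of error at most*

$$\beta D\min\{1,(20\ell)^3\}+\varepsilon$$

*can be computed in polynomial time. If $\ell\le1/20$, then every stationary point has error at most $\beta D\ell^3$.*

Together with Theorem 1, these results determine the approximability of the problem.

**Corollary 1.** *Assume P ≠ NP, and fix $\beta_0<1$. For $\beta\le\beta_0$, the infimum of the additive errors achievable in polynomial time on $\mathcal I(\beta,D,\lambda)$ is*

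$$\Theta\!\left(\frac{\big((\lambda_c-\lambda)^+\big)^3}{\lambda_c^2}\right),$$

*with constants that depend only on $\beta_0$.*

### 5.2 Stationary Points

Assume $\ell\le1/20$. We need one estimate in a single variable.

**Lemma 3.** *For all $z,\bar z\in(0,1]$, we have $\psi(z)-\psi(\bar z)-\psi'(\bar z)(z-\bar z)\le8\gamma\ell^3z^2$.*

*Proof of the statements on stationary points.* Let $\bar{\mathbf x}$ be stationary, let $\mathbf x^*$ be optimal, and take $\delta=F(\bar{\mathbf x})$. At $\bar{\mathbf x}$ we have $g=0$ and $\nabla g=Z\nabla F$.

The segment from $\bar{\mathbf z}$ to $\mathbf z^*$ corresponds to a smooth curve in $\mathcal X$. By stationarity, the initial derivative of $g$ along it is nonpositive. Theorem 2, Lemma 3, the inequality $z_s^2\le y_s$ and (6) now give

$$g(\mathbf x^*,\delta)\le\sum_sc_s\big[\psi(z^*_s)-\psi(\bar z_s)-\psi'(\bar z_s)(z^*_s-\bar z_s)\big]\le8\gamma\ell^3Z(\mathbf x^*).$$

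Dividing by $Z(\mathbf x^*)$ yields $F^*-F(\bar{\mathbf x})\le8\gamma\ell^3\le\beta D\ell^3$.

If $\theta=0$, every stationary point is therefore optimal. In that case $\psi(z)=-\gamma(1-z)^3/6$ is strictly concave, and hence so is $g(\cdot,F^*)$ on $\mathcal Z$. The maximizers of $g(\cdot,F^*)$ are exactly the optimal strategies, so the optimum is unique. ∎

### 5.3 Binary Search Algorithm

For $\ell\le1/20$, put $\hat g=g-\sum_sc_s\psi_+(z_s)$. This function is concave on $\mathcal Z$ by Theorem 2, since $\psi-\psi_+$ is concave. Let $Z_{\min}=Z(U^x\mathbf e)$.

> **Algorithm 1: Penalized binary search**
>
> 1. Set $\delta_-=R_{\max}-D$, $\delta_+=R_{\max}$ and $\hat{\mathbf x}=L^x\mathbf e$.
> 2. While $\delta_+-\delta_->\varepsilon$:
>    - Set $\delta=(\delta_-+\delta_+)/2$ and choose $\alpha$ as in Section 4.1.
>    - Find $\mathbf x\in\mathcal X$ that maximizes $\hat g(\cdot,\delta)$ within $\varepsilon Z_{\min}$.
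>    - If $F(\mathbf x)\ge\delta-\varepsilon$, set $\delta_-=\delta$ and $\hat{\mathbf x}=\mathbf x$. Otherwise set $\delta_+=\delta$.
> 3. Return $\hat{\mathbf x}$.

*Completing the proofs of Theorems 3 and 4.* First suppose $\ell\le1/20$. The penalty $\psi_+(z_s)$ is at most $\frac23\gamma\ell^3$ and vanishes unless $z_s\ge19/20$. Thus $\psi_+(z_s)\le\gamma\ell^3y_s$, and (6) gives

$$g-\gamma\ell^3Z\le\hat g\le g.$$

If $\delta\le F^*-\gamma\ell^3$, then $\max\hat g\ge0$. The computed point then has $g\ge-\varepsilon Z_{\min}$ and passes the test. So the algorithm maintains

$$\delta_+\ge F^*-\gamma\ell^3,\qquad F(\hat{\mathbf x})\ge\delta_--\varepsilon.$$

Its error is at most $\gamma\ell^3+2\varepsilon$.

The ellipsoid method solves each subproblem in polynomial time [Grötschel et al., 1988]. Its requirements hold for the following reasons. After fixing the coordinates that are constant on $\mathcal X$, the set $\mathcal Z$ lies in the unit cube and contains a known ball of radius $2^{-\mathrm{poly}}$. The Lipschitz constant of $\hat g$ and $1/Z_{\min}$ are at most $2^{\mathrm{poly}}$. Dynamic programming evaluates $c_s$, $g$ and $\nabla g$ to polynomially many bits [Mai et al., 2023, Section 4]. Rounding coverage toward $L^x$ ensures exact feasibility. Finite precision adds $O(\varepsilon)$ to the error, and we rescale $\varepsilon$.

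Now suppose $\ell>1/20$. Let $\tilde F$ be the objective restricted to paths with at most one critical node. This is the restriction of Mai et al., except that we keep paths with no critical node. For $\alpha=1$, equation (7) gives $\Psi_\tau\le0$ on all retained paths. The same binary search, without a penalty, therefore maximizes $\tilde F$ within $\varepsilon$.

Each discarded path lies in at least two of the sets $\Delta^+(s)$. By (6), the discarded weight is at most $\frac\beta2\sum_sc_sy_s\le\frac\beta2Z$. Hence $|F-\tilde F|\le\beta D/2$ on $\mathcal X$, and the error is at most $\beta D+\varepsilon$. ∎

**Remark 1.** Mai et al. propose solving the restricted problem and then improving the solution by gradient ascent on $F$. Suppose the first stage maximizes $\tilde F$ and the second ascends to a stationary point. The two bounds above show that the error is at most $\beta D\min\{1,(20\ell)^3\}$. This procedure thus attains the order in Corollary 1 at every noise level.

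**Remark 2.** The formula for $\lambda_c$ does not extend past $\beta=1$. If all $\lambda_s=\lambda$, differentiating in the variables $\ln y_s$ gives $\Psi_\tau=TS^2$ with $T\le D-2\lambda$. So $g$ is concave on every network once $\lambda\ge D/2$, which is the limit of $\lambda_c$ as $\beta\to1$.

## 6 Conclusion

Overlap between critical nodes forces no loss on the defender until the adversary's noise falls below $\beta D/(1+\beta)$. Past this point the problem is NP-hard, and the unavoidable loss grows cubically. The threshold is exact, while the constants in the cubic bounds are large and have not been optimized. Our constant-error lower bound uses a growing number of resource kinds. Whether it holds with a single kind remains open.

## References

- P. Alimonti and V. Kann. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237.
- T. N. Bui, S. Chaudhuri, F. T. Leighton, and M. Sipser. 1987. Graph bisection algorithms with good average case behavior. *Combinatorica* 7.
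- W. Dinkelbach. 1967. On nonlinear fractional programming. *Management Science* 13.
- F. Gilbert, P. Marcotte, and G. Savard. 2015. A numerical study of the logit network pricing problem. *Transportation Science* 49.
- M. Grötschel, L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.
- W. W. Hager and Y. Krylyuk. 1999. Graph partitioning and continuous quadratic programming. *SIAM Journal on Discrete Mathematics* 12.
- W. Hanson and K. Martin. 1996. Optimizing multinomial logit profit functions. *Management Science* 42.
- H. Li and W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* 13.
- T. Mai, A. Bose, A. Sinha, and T. H. Nguyen. 2023. Tackling Stackelberg network interdiction against a boundedly rational adversary. arXiv:2301.12232.
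- T. Mai, A. Bose, A. Sinha, T. Nguyen, and A. K. Singh. 2024. Same title. *IJCAI*, 2913–2921.
- C. A. Meyer and C. A. Floudas. 2005. Convex underestimation of twice continuously differentiable functions by piecewise quadratic perturbation: Spline αBB underestimators. *Journal of Global Optimization* 32.
- D. Milec, J. Černý, V. Lisý, and B. An. 2021. Complexity and algorithms for exploiting quantal opponents in large two-player games. *AAAI*.
- R. Yang, F. Ordóñez, and M. Tambe. 2012. Computing optimal strategy against quantal response in security games. *AAMAS*.

## A Detailed Proofs

### A.1 Proof of Proposition 1

Use the network of Theorem 1 without the node $o$, with $d=0$ and $b=\beta e^{-\eta}$. In the definition of $\mathbf C$, replace $\theta$ by a small constant $\theta'\in(0,1)$. Set $\mu=\lambda$ and

$$v_i=\lambda\eta\sigma_i,\qquad r_i=-\lambda\eta\sigma_i,\qquad v_{i'}=\tfrac q2\lambda\eta\sigma'_i,\qquad r_{i'}=-\tfrac2q\lambda\eta\sigma'_i.$$

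Then $\lambda_i=\lambda$, $\lambda_{i'}=4\lambda/q^2$ and $\beta_1\le\beta$. The reward range is at most $D$ for small $\eta$. With constants now depending on the fixed parameters,

$$g(\mathbf x,0)=-(1+b)\lambda\eta\sum_i\big(\sigma_i+\tfrac2q\sigma'_i\big)+\eta^2Q+O(m\eta^3).$$

Here $Q$ has the form (3), with $J=b\lambda(2/q+q/2)$ and $J_0=J-2(1+b)\lambda$.

As $\eta\to0$, we have $J_0\to\beta\lambda q/2>0$. We can thus fix $\theta'$ so that $J_0\ge\theta'J/3$ for all small $\eta$. For small $\eta$, the linear term again makes all budgets tight. The argument leading to (4) gives

$$(2+b)F^*=\eta^2\Big(J_0-\frac{2\theta'J}{9}\cdot\frac{\mathrm{cut}^*}{m}\Big)+O(\eta^3).$$

Take blocks of size two, let $\eta$ be a small constant, and round the bundle sizes as before. ∎

### A.2 Proof of Lemma 1

The claims are immediate if $\Delta^+(s)$ is empty. Otherwise, draw a path through $s$ with probability proportional to $\omega_\tau$. Let $X$ and $Y$ count its critical nodes after and before $s$, so that $n=X+Y$.

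The network is acyclic, so any prefix ending at $s$ combines with any suffix starting at $s$. Weights multiply, and hence $X$ and $Y$ are independent. Let $a$ and $a'$ be the odds of the events $X\ge1$ and $Y\ge1$. The odds of $n\ge1$ are

$$\beta_s=a+a'+aa'\le\beta.$$

In particular, $\Pr(X\ge1)\le q$ and $\Pr(Y\ge1)\le q$, and this holds at every critical node. Given $n\ge1$, both counts are positive with probability

$$\pi=\frac{aa'}{\beta_s}\le\frac{(a+a')^2}{4\beta_s}\le\frac\beta4.$$

Conditional on the path up to a later critical node $s'$, the remainder is distributed as a suffix from $s'$. Therefore $\Pr(X\ge j\mid X\ge1)\le q^{j-1}$, and likewise for $Y$. A count conditioned to be positive thus has mean at most $1/(1-q)=1+\beta\le2$. Its second moment is at most $(1+q)/(1-q)^2\le6$. Consequently,

$$\Pr\nolimits_s(n=1)\ge(1-\pi)(1-q)\ge\tfrac38,\qquad \mathbb E_sn\le(1+\pi)(1+\beta),\qquad \mathbb E_sn^2\le6(1-\pi)+20\pi\le10.$$

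For the last claim, let $f(p)=\mathbb E_s\max\{1-p,np\}$ and $p_0=1-2q$. The function $f$ is convex, $f(0)=1$, and its slope is at most $\mathbb E_sn\le3$. It suffices to prove $f(p_0)\le1$.

*Case $\beta\le2/3$.* Here $\mathbb E_s(n-1)\le\beta(5+\beta)/4\le1$. Also

$$p_0\,\mathbb E_s(n-1)\le q(1-\beta)(5+\beta)/4\le2q=1-p_0.$$

Thus $p_0\mathbb E_s(n-1)\le\min\{p_0,1-p_0\}$, and

$$f(p_0)\le\max\{p_0,1-p_0\}+p_0\mathbb E_s(n-1)\le1.$$

*Case $\beta>2/3$.* Here $p_0<1/5$. The inequality $\max\{u,u'\}\le u+u'^2/(4u)$, valid for $u>0$, gives

$$f(p_0)\le1-p_0+\frac{10p_0^2}{4(1-p_0)}\le1.\qquad∎$$

### A.3 Proof of Lemma 2

*Inequality (8).* Its brackets are nonnegative and $y^\tau\le y_s$, so it suffices to prove it with the factors $y^\tau$ and $y_s$ removed. Expression (7) is affine in $T$, and $T\in[-A_1,P^+]$. We check the two endpoints.

At $T=-A_1$, use the first form of (7). Completing the square and applying Cauchy–Schwarz gives

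$$-A_1S^2-2S\sum_s\nu_sh_s\le\frac{(\sum_s\nu_sh_s)^2}{A_1}\le\frac{n+1}{A_1}\sum_s\nu_s^2h_s^2\le\frac{4n^2}{D}\sum_s\nu_s^2h_s^2.$$

The remaining term is $\alpha\sum_s(A_1-\lambda+\nu_s)h_s^2$. Since $A_1\le A_n$ and $\alpha\le1$, the bound follows.

At $T=P^+$, use the second form. Put $H=\alpha A_n/n$ and $H_s=H+\nu_s^2/H$. For both values of $\alpha$, we have $0\le T\le H$ and $(1-\alpha)T=0$. Hence

$$|T-\nu_s-\nu_{s'}|\le\max\{H,\nu_s+\nu_{s'}\}\le\sqrt{H_sH_{s'}}.$$

The off-diagonal sum is therefore at most

$$n\sum_sH_sh_s^2\le\sum_s\big(\alpha A_n+2n^2\nu_s^2/D\big)h_s^2.$$

The diagonal part is at most $-\alpha\lambda\sum_sh_s^2$. This proves (8).

*Inequality (9).* Let $s,s'$ be the two critical nodes. We have $|T|\le A_1$, and $T<0$ whenever $\alpha\ne1$. The second form of (7) gives

$$\begin{aligned}
\Psi_\tau&\le2(|T|+\nu_s+\nu_{s'})|h_sh_{s'}|-\big(\alpha\lambda+(1-\alpha)|T|\big)(h_s^2+h_{s'}^2)\\
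&\le2(B+\nu_s+\nu_{s'})|h_sh_{s'}|\\
&\le\frac2B(B+\nu_s)(B+\nu_{s'})|h_sh_{s'}|.
\end{aligned}$$

Multiplying by $y_sy_{s'}$ and applying the arithmetic–geometric mean inequality yields

$$y^\tau\Psi_\tau\le\sum_{j\in\{s,s'\}}\frac{(B+\nu_j)^2}{B}\,y_j^2h_j^2.$$

Expanding the square and using $y_j\le1$ and $B\ge D/4$ gives (9). ∎

### A.4 Proof of Lemma 3

The left side equals the integral $I$ of $|u-z|\psi''(u)$ over the interval between $z$ and $\bar z$. Recall that $\psi''(u)=4\gamma(u-z_0)$ for $u\ge z_0$, and $\psi''(u)=\gamma(u-z_0)$ for $u\le z_0$.

If $z\ge z_0$, then

$$I\le\int_{z_0}^1\ell\cdot4\gamma(u-z_0)\,du=2\gamma\ell^3.$$

If $z=z_0-a$ with $a>0$, then either $\bar z\le z_0$ and $I\le0$, or

$$I\le\int_z^1(u-z)\psi''(u)\,du=\gamma\Big(-\frac{a^3}{6}+2a\ell^2+\frac{4\ell^3}{3}\Big).$$

The last expression is largest at $a=2\ell$, where it equals $4\gamma\ell^3$. It is nonpositive for $a\ge4\ell$.

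In all cases, $I\le4\gamma\ell^3$, and $I\le0$ unless $z\ge1-5\ell\ge3/4$. Since $(3/4)^2\ge1/2$, we conclude that $I\le8\gamma\ell^3z^2$. ∎
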